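# Local Synchronization on Matrix Lie Groups, Uniformly over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ fully actuated kinematic agents on a matrix Lie group, under sampled-data control, on a fixed connected directed graph with weights in $[0,1]$. McCarthy and Nielsen showed that their control law achieves synchronization from an unspecified neighbourhood when its gain $K$ exceeds a bound equal to $N-1$ for $N\ge19$. For fixed $\gamma\in[1,2)$ and $K\ge N/\gamma$, we prove that the region of attraction contains a ball of radius $c/D$. Here $D$ is the larger of $1$ and the maximum weighted out-degree, and $c$ depends only on $\gamma$ and the group. For the variant of the law that sums logarithms, the radius is $c$, regardless of $N$ and the graph. In these balls, the overshoot and the deviation from linear consensus are bounded uniformly over time and over networks, even when the update has negative self-weights. Neither the range $\gamma<2$ nor the order $1/D$ can be improved in general.

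## 1 Introduction

Local stability of a large network is informative only if the region of attraction does not collapse as the network grows. Linearization gives no such guarantee. The neighbourhood that it produces depends on the spectral gap of the graph, which can be arbitrarily small, and on transient growth, which a directed graph's eigenvalues do not control.

McCarthy and Nielsen [1] proposed a distributed sampled-data controller for agents on an arbitrary matrix Lie group. Their main theorem asserts local exponential synchronization on a connected graph when the gain $K$ exceeds
$$
K_{\min}(N)=\begin{cases}N/2,&N\le 9,\\ \frac18\csc^2\frac{\pi}{2N}\sec\frac\pi N,&10\le N\le18,\\ N-1,&N\ge19.\end{cases}
$$
It does not estimate the region of attraction. The bound comes from the localization of Laplacian spectra in [2]. The sharper localization conjectured in [2] was recently disproved [3].

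Global results are available on exponential Lie groups [4], a class that excludes $\mathsf{SO}(3)$ and $\mathsf{SE}(3)$. When every agent moves into the convex hull of its own state and those of its neighbours, invariance of convex sets gives a region of attraction, including on directed graphs [5], [6]. Descent arguments on undirected graphs give regions on Riemannian manifolds, which in general depend on the graph's diameter [7]. Compact submanifolds are treated in [8], using a number of communication rounds per step that depends on $N$ and the spectral gap. If the graph is directed and some weighted degree exceeds $K$, then the update is neither a convex combination nor a gradient step.

We obtain a uniform region of attraction that covers this regime, on every matrix Lie group and for every gain exceeding $N/2$ by a fixed factor. To our knowledge, no such estimate was previously available. The proof replaces convexity with a bound on the disagreement accumulated along a random walk on the graph. Its main new ingredients are an inequality obtained by counting records of this walk (Lemma 4) and a comparison of temporal and spatial differences (Lemma 6). We have not optimized the constants, and our bounds on them deteriorate as $K/N\to1/2$.

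Several techniques are borrowed. Viewing an eigenvector as a planar configuration goes back to Dmitriev and Dynkin [9]. The Schur-form resolvent estimate is of the type due to Carleman and Gil' [10]. The frequency splitting in Section 4 follows quantified Katznelson–Tzafriri theory [11]. Absorbing a quadratic nonlinearity in a space-time energy norm is familiar from [12], [13].

### 1.1 Notation and Terminology

The Frobenius norm on $\mathcal H:=\mathbb C^{n\times n}$ is $|\cdot|$, and its inner product is $\langle\cdot,\cdot\rangle$. Scalars are the case $n=1$. For $f,g\in\mathcal H^N$, the vectors $|f|^2$ and $\langle f,g\rangle$ are formed entrywise, and $\|f\|:=\max_i|f_i|$. Inequalities between vectors are entrywise. An $N\times N$ matrix $M$ acts by $(Mf)_i=\sum_jM_{ij}f_j$, and $\|M\|$ is its maximum absolute row sum. It is *stochastic* if it is nonnegative with unit row sums. The principal logarithm is $\operatorname{Log}$, and $X^w:=\exp(w\operatorname{Log}X)$.

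A graph on $\{1,\dots,N\}$, $N\ge2$, is given by weights $w_{ij}\in[0,1]$ with $w_{ii}=0$. Its neighbour sets are $\mathcal N_i:=\{j:w_{ij}>0\}$, and its Laplacian is $(Lf)_i=\sum_jw_{ij}(f_i-f_j)$. It is *connected* if some vertex is reachable from every other. Equivalently, $0$ is a simple eigenvalue of $L$ [2, Theorem 4].

For sequences on $\mathbb Z$, we write $*$ for convolution and set
$$\Delta y[k]:=y[k+1]-y[k],\qquad \nabla y[k]:=y[k]-y[k-1].$$
Note that $\Delta-\nabla=\Delta\nabla$.

## 2 Sampled-Data Synchronization Problem

Let $\mathsf G\subset\mathsf{GL}(n,\mathbb C)$ be a closed subgroup with Lie algebra $\mathfrak g$. By the closed subgroup theorem, we may fix $r_{\mathsf G}\in(0,\frac12]$ such that $\operatorname{Log}X\in\mathfrak g$ whenever $X\in\mathsf G$ and $|X-I|\le r_{\mathsf G}$.

As in [1], agent $i$ obeys $\dot X_i=X_i\Omega_i$ and can apply any input $\Omega_i\in\mathfrak g$. All inputs are updated at the times $kT$, where $T>0$, and are held constant in between. With $X_i[k]:=X_i(kT)$,
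$$X_i[k+1]=X_i[k]\exp(T\Omega_i[k]).\tag{1}$$

### 2.1 The Uniform Synchronization Problem

Define
$$E_{ij}:=X_i^{-1}X_j,\qquad \delta(t):=\max_{i,j}|E_{ij}(t)-I|,\qquad\delta[k]:=\delta(kT).$$

**Problem.** Find a bound on $\delta(0)$ that guarantees $\delta(t)\to0$ and does not involve the spectrum or the smallest weight of the graph.

We consider two control laws, each with an associated number $D$:
$$\Omega_i=\frac1{TK}\operatorname{Log}\prod_{j\in\mathcal N_i}E_{ij}^{w_{ij}},\qquad D:=\max\Big\{1,\ \max_i\sum_jw_{ij}\Big\},\tag{2}$$
$$\Omega_i=\frac1{TK}\sum_{j\in\mathcal N_i}w_{ij}\operatorname{Log}E_{ij},\qquad D:=1.\tag{3}$$
Law (2) is the controller of [1]. Its factors may be multiplied in any order, which may vary with $i$ and $k$. Law (3) is the Lie group form of the update in [7].

Both laws have the linearization $A:=I-L/K$. Let $\mu_0$ be the maximum of $|1-\lambda/K|$ over the nonzero eigenvalues $\lambda$ of $L$. The following theorem is proved in Section 6.

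**Theorem 1.** *For every $\gamma\in[1,2)$ there exist $c,C>0$, depending only on $\gamma$, with the following property. Take any $\mathsf G$, $N$, $T$, any fixed connected graph, any $K\ge N/\gamma$, and either law (2) or law (3). If*
$$\delta(0)\le c\,r_{\mathsf G}/D,$$
*then the law is well-defined and $\mathfrak g$-valued for all time, and:*

1. *$\delta(t)\le C\delta(0)$ for all $t\ge0$.*
2. *For all $i$ and all $k\ge0$,*
$$\Big|X_1[0]^{-1}X_i[k]-\sum_j(A^k)_{ij}E_{1j}[0]\Big|\le CD\,\delta(0)^2.$$
3. *We have $\mu_0<1$. For every $\mu\in(\mu_0,1)$ there is $C_\mu$, depending only on $\gamma$, $A$ and $\mu$, such that $\delta(t)\le C_\mu\mu^{t/T}\delta(0)$ for all $t\ge0$.*

Every $K>N/2$ is covered by taking $\gamma=\max\{1,N/K\}$, so Theorem 1 contains the main theorem of [1]. For example, when $K\ge0.51N$, law (3) synchronizes all connected networks of all sizes on $\mathsf G$ from one fixed radius.

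## 3 Preliminaries

Through Section 6, and in the Appendix, we fix $\gamma\in[1,2)$ and assume $K\ge N/\gamma$. The letter $C$ denotes constants that depend only on $\gamma$ and may change from line to line. Dependence on a further parameter is shown by a subscript. Put
$$B:=L/K,\qquad b_{ij}:=w_{ij}/K,\qquad d_i:=\sum_jb_{ij}.$$
Then
$$0\le b_{ij}\le\gamma/N,\qquad d_i\le2.\tag{4}$$

### 3.1 Functions of Matrices

**Lemma 1.** *If $\delta\le r_{\mathsf G}/(4D)$ at a sampling instant, then the control law is well-defined there, $\Omega_i\in\mathfrak g$, $|T\Omega_i|\le8\delta$, and*
$$\Big|\exp(T\Omega_i)-I-\sum_jb_{ij}(E_{ij}-I)\Big|\le53D\sum_jb_{ij}|E_{ij}-I|^2.$$

*Proof.* The power series give $|\operatorname{Log}(I+F)-F|\le|F|^2$ for $|F|\le\frac12$, and $|\exp F-I-F|\le|F|^2$ for $|F|\le1$. Fix $i$, and write $F_j:=E_{ij}-I$ and $Z_j:=\operatorname{Log}E_{ij}\in\mathfrak g$. Then $|Z_j-F_j|\le|F_j|^2$ and $|Z_j|\le2|F_j|$.

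For law (2), let $Y\in\mathsf G$ be the product, and let $s:=\sum_jw_{ij}|Z_j|\le2D\delta\le\frac14$. Expanding the product gives
$$|Y-I|\le e^s-1\le2s\le r_{\mathsf G},\qquad\Big|Y-I-\sum_jw_{ij}Z_j\Big|\le e^s-1-s\le s^2.$$
Hence $\operatorname{Log}Y\in\mathfrak g$, and by the Cauchy–Schwarz inequality,
$$\Big|\operatorname{Log}Y-\sum_jw_{ij}Z_j\Big|\le5s^2\le20D\sum_jw_{ij}|F_j|^2.$$

Both laws therefore satisfy $|T\Omega_i-\sum_jb_{ij}F_j|\le21D\sum_jb_{ij}|F_j|^2$. Since $D\delta\le\frac18$, we obtain $|T\Omega_i|\le4\sum_jb_{ij}|F_j|\le8\delta\le1$, and hence $|T\Omega_i|^2\le32\sum_jb_{ij}|F_j|^2$. The estimate for $\exp$ completes the proof. ∎

### 3.2 Properties of the Scaled Laplacian

The matrices
$$P_t:=e^{-tB}\quad(t\ge0),\qquad Q:=(I+B)^{-1}=\int_0^\infty e^{-t}P_t\,dt$$
are stochastic and commute with $B$. Define the *local disagreement* of $f\in\mathcal H^N$ by
$$\Gamma(f)_i:=\sum_jb_{ij}|f_i-f_j|^2.$$
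Expanding the squares gives
$$B|f|^2=2\operatorname{Re}\langle f,Bf\rangle-\Gamma(f).\tag{5}$$

**Lemma 2.** *The spectrum of $B$ lies in the disc $\mathcal D:=\{\lambda:|\lambda-\gamma/2|\le\gamma/2\}$.*

**Lemma 3.** *If $\operatorname{dist}(\zeta,\mathcal D)\ge s>0$ and $p\in\{1,2,3\}$, then*
$$|(\zeta I-B)^{-p}f|^2\le C_s\,Q|f|^2\qquad\text{for all }f\in\mathcal H^N.$$

Both lemmas are proved in the Appendix. By Lemma 2, every eigenvalue of $A$ other than $1$ has modulus less than $1$. The eigenvalue $1$ is semisimple because $P_t$ is bounded. Thus $\mu_0<1$, and $\sup_k\|A^k\|$ is finite for each individual graph.

**Lemma 4.** *For all $f\in\mathcal H^N$ and $t>0$,*
$$|P_tf-f|^2\le3\sqrt t\int_0^tP_s\Gamma(f)\,ds.$$

*Proof.* Fix $i$. Choose a unit vector $u\in\mathcal H$ such that the real vector $g_j:=\operatorname{Re}\langle u,f_j\rangle$ satisfies $(P_tg-g)_i=|(P_tf-f)_i|$. Then $\Gamma(g)\le\Gamma(f)$. Relabel the vertices so that $g_1\le\dots\le g_N$.

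Let $\xi_s$ be the continuous-time Markov chain that starts at $i$ and jumps from $j$ to $l$ at rate $b_{jl}$. Its transition matrices are $P_s$. Call a jump a *record* if it lands on a label larger than all those visited earlier, and let $R$ be the number of records in $[0,t]$.

A record jump starts at a label no larger than the previous maximum. Hence $g_{\xi_t}-g_i$ is at most the sum of the increments of $g$ over the record jumps. This sum is at most $\sqrt{RS}$, where $S$ is the sum of the squared increments of $g$ over all jumps in $[0,t]$. Therefore
$$(P_tg-g)_i^2\le\mathbb E R\cdot\mathbb E S=\mathbb ER\int_0^t(P_s\Gamma(g))_i\,ds.$$

Let $h>0$. At most $1/h$ records raise the maximum label by more than $hN$. At any time, the remaining records have at most $hN$ possible destinations, so by (4) they occur at rate at most $2h$. Thus $\mathbb ER\le1/h+2ht$. Take $h=t^{-1/2}$. ∎

## 4 The Linear Dynamics

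On a commutative group, the local dynamics in exponential coordinates are linear [1]. We first bound the linear system $x[k+1]=Ax[k]$ uniformly in the graph. For $V\in\{A,Q\}$, write $R_V(\theta):=(e^{\mathrm i\theta}I-V)^{-1}$.

**Lemma 5.** *For $V\in\{A,Q\}$ and $0<|\theta|\le\pi$, we have $\|R_V(\theta)\|\le C|\theta|^{-3/2}$.*

*Proof.* Put $t:=\pi/|\theta|\ge1$. We first show that
$$\|(\mathrm i\theta I+B)^{-1}\|\le6t^{3/2}.\tag{6}$$
Let $f\in\mathbb C^N$ satisfy $\|f\|=|f_i|=1$. Set $g:=(\mathrm i\theta I+B)f$ and $\eta:=\|g\|$. We must prove $6t^{3/2}\eta\ge1$, so we may assume $t\eta<1$.

Integrating $\frac d{ds}(e^{-\mathrm i\theta s}P_sf)=-e^{-\mathrm i\theta s}P_sg$ over $[0,t]$ gives $\|P_tf+f\|\le t\eta$. Hence $|(P_tf-f)_i|\ge1$. Since $\operatorname{Re}\langle f,Bf\rangle=\operatorname{Re}\langle f,g\rangle$, identity (5) gives
$$\int_0^t(P_s\Gamma(f))_i\,ds\le2t\eta+(P_t|f|^2-|f|^2)_i\le2t\eta.$$
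Lemma 4 now yields $1\le6t^{3/2}\eta$, which proves (6).

Next,
$$R_A(\theta)=\big((e^{\mathrm i\theta}-1)I+B\big)^{-1},\qquad R_Q(\theta)=e^{-\mathrm i\theta}(I+B)\big((1-e^{-\mathrm i\theta})I+B\big)^{-1}.$$
Both $e^{\mathrm i\theta}-1$ and $1-e^{-\mathrm i\theta}$ are within $\theta^2/2$ of $\mathrm i\theta$. By (6) and a Neumann series, the claim holds for $|\theta|\le\theta_0$, where $\theta_0>0$ is an absolute constant. For $\theta_0\le|\theta|\le\pi$, the points $1-e^{\mathrm i\theta}$ and $e^{-\mathrm i\theta}-1$ stay a positive distance from $\mathcal D$, depending only on $\gamma$. Lemma 3 then gives the claim, because $Q$ is stochastic. ∎

Define the matrix sequences
$$a[k]:=A^{k-1}\quad(k\ge1),\qquad q[k]:=Q^{k+1}\quad(k\ge0),$$
both zero at all other times. If $\iota$ denotes the convolution identity, then
$$(\Delta+B)a=\iota,\qquad(\nabla+B)q=\iota.$$
Thus $a$ is the impulse response of the linear system, and $q$ is that of its backward-difference counterpart. Unlike $a$, the sequence $q$ is always nonnegative. From $\Delta-\nabla=\Delta\nabla$ we get
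$$a=\big((\nabla+B)a\big)*q=q-(\Delta\nabla a)*q,\qquad(\Delta+B)q=\iota+\Delta\nabla q.\tag{7}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. For $0<r\le1$, let
$$\varphi_r[k]:=\frac1{2\pi}\int_{-\pi}^\pi\chi(\theta/r)e^{\mathrm ik\theta}d\theta.$$
Then $\varphi_r[k]=r\psi(rk)$ for a fixed Schwartz function $\psi$, so
$$\sum_k|\varphi_r[k]|\le C,\qquad\sum_k|\Delta\varphi_r[k]|\le Cr,\qquad\sum_k|\Delta\nabla\varphi_r[k]|\le Cr^2.\tag{8}$$

**Proposition 1.** *We have*
$$\sup_{k\ge0}\|A^k\|\le C,\qquad\sum_k\|\Delta\nabla a[k]\|\le C,\qquad\sum_k\|\Delta\nabla q[k]\|\le C.$$

*Proof.* Let $V\in\{A,Q\}$ and $m_V:=\sup_{k\ge0}\|V^k\|<\infty$. Let $v[k]:=V^{k-1}$ for $k\ge1$, and $v[k]:=0$ otherwise. Then
$$h_r[k]:=(v-\varphi_r*v)[k]=\frac1{2\pi}\int_{-\pi}^\pi\big(1-\chi(\theta/r)\big)R_V(\theta)e^{\mathrm ik\theta}d\theta.\tag{9}$$
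To see this, apply Fourier inversion to $s^{-k}v[k]$, $s>1$, whose transform is $(se^{\mathrm i\theta}I-V)^{-1}$, and let $s\downarrow1$. The left side converges by dominated convergence, and the resolvent converges uniformly on $r/2\le|\theta|\le\pi$.

Since $R_V'=-\mathrm ie^{\mathrm i\theta}R_V^2$, Lemma 5 bounds the $p$th derivative of the smooth periodic function $(1-\chi(\theta/r))R_V(\theta)$ by $C_pr^{-3(p+1)/2}$. Integrating by parts $21$ times gives $\|h_r[k]\|\le Cr^{-33}(1+|k|)^{-21}$. Together with (8), this shows that for all $k$ and $r$,
$$\|\Delta\nabla v[k]\|\le Cm_Vr^2+Cr^{-33}(1+|k|)^{-21}.$$
For each $k$, choose $r=r_0(1+|k|)^{-3/5}$ with $0<r_0\le1$. Both terms are then multiples of $(1+|k|)^{-6/5}$, so
$$\sum_k\|\Delta\nabla v[k]\|\le C(m_Vr_0^2+r_0^{-33}).\tag{10}$$

For $V=Q$ we have $m_Q=1$ and $q[k]=Qv[k+1]$, which gives the third claim. For $V=A$ we have $v=a$, so (7) and (10) give
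$$m_A\le1+C(m_Ar_0^2+r_0^{-33}).$$
Choose $r_0$ with $Cr_0^2\le\frac12$. Since $m_A$ is finite, the first claim follows, and (10) then gives the second. ∎

## 5 Quadratic Perturbations

The nonlinear error in Lemma 1 may persist for an arbitrarily long time, so we cannot sum its maximum over the agents. We instead weight it by $q$. For a sequence $y$ with values in $\mathcal H^N$ or $\mathbb C^N$, define
$$\|y\|_*^2:=\sup_k\big\|(q*|y|^2)[k]\big\|.$$

This is a supremum of weighted $\ell^2$ seminorms, so it satisfies Minkowski's inequality for series and integrals. It is invariant under time shifts. If $y$ is supported at a single time $k$, then $\|y\|_*\le\|y[k]\|$, so $\|\cdot\|_*$ is finite on finitely supported sequences.

If $\Pi$ is a stochastic matrix commuting with $B$, then $q*\Pi|z|^2=\Pi(q*|z|^2)$. Consequently,
$$|y[k]|^2\le\alpha^2\,\Pi|z[k]|^2\ \text{ for all }k\quad\Longrightarrow\quad\|y\|_*\le\alpha\|z\|_*.\tag{11}$$
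By Jensen's inequality, $\|\Pi z\|_*\le\|z\|_*$. Taking $\Pi=I-B/2$ gives $\|Bz\|_*\le4\|z\|_*$.

**Lemma 6.** *For every $\varepsilon>0$ and every finitely supported sequence $y$ in $\mathcal H^N$,*
$$\|\Delta y\|_*\le\varepsilon\|\Gamma(y)^{1/2}\|_*+C_\varepsilon\|(\Delta+B)y\|_*.$$

*Proof.* Take $V=A$ in (9). On $r/2\le|\theta|\le\pi$, the function $(1-\chi(\theta/r))R_A(\theta)$ and its first two derivatives are linear combinations of $R_A,R_A^2,R_A^3$ with coefficients bounded by $C_r$. They vanish for $|\theta|<r/2$. Two integrations by parts and Lemma 3 give
$$|h_r[l]f|^2\le C_r(1+|l|)^{-4}\,Q|f|^2\qquad(l\in\mathbb Z,\ f\in\mathcal H^N).$$
A finitely supported sequence $z$ equals $a*(\Delta+B)z$, so
$$z=\varphi_r*z+h_r*(\Delta+B)z.$$
Apply $\Delta$, and use (8), (11) and Minkowski's inequality to obtain
$$\|\Delta z\|_*\le Cr\|z\|_*+C_r\|(\Delta+B)z\|_*.$$
Put $\sigma:=(\Delta+B)y$ and take $z=By$. Then $(\Delta+B)z=B\sigma$ and $B^2y=B\sigma-\Delta z$. Hence
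$$\|B^2y\|_*\le Cr\|By\|_*+C_r\|\sigma\|_*.\tag{12}$$

For $t>0$, Taylor's formula gives
$$By=\frac{y-P_ty}t+\frac1t\int_0^t(t-s)P_sB^2y\,ds.$$
Lemma 4 states that $|y-P_ty|^2\le3t^{3/2}\,\Pi\,\Gamma(y)$, where $\Pi:=t^{-1}\int_0^tP_s\,ds$. By (11),
$$\|By\|_*\le\sqrt3\,t^{-1/4}\|\Gamma(y)^{1/2}\|_*+\frac t2\|B^2y\|_*.\tag{13}$$

Choose $t$ with $2\sqrt3\,t^{-1/4}\le\varepsilon$. Then choose $r\in(0,1]$ with $Crt\le1$, where $C$ is the constant in (12). Substituting (12) into (13) and absorbing the finite term $\frac12\|By\|_*$ gives
$$\|By\|_*\le\varepsilon\|\Gamma(y)^{1/2}\|_*+C_\varepsilon\|\sigma\|_*.$$
The lemma follows from $\Delta y=\sigma-By$. ∎

**Proposition 2.** *There exist $c_1,C_1>0$, depending only on $\gamma$, with the following property. Let $k_0\ge1$ and $\kappa,M\ge0$. Suppose that $x[0],\dots,x[k_0]\in\mathcal H^N$ satisfy, for $0\le k<k_0$,*
$$x[k+1]=Ax[k]+\rho[k],\qquad|\rho[k]|\le\kappa\,\Gamma(x[k]),\qquad\|x[k]\|\le M.$$
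*If $\kappa M\le c_1$, then $\|x[k_0]-A^{k_0}x[0]\|\le C_1\kappa M^2$.*

*Proof.* Let $y[k]:=x[k]$ for $0\le k<k_0$, and set $y[k]:=0$ and $\rho[k]:=0$ at all other times. Put
$$J:=\|\Gamma(y)^{1/2}\|_*<\infty,\qquad\sigma:=(\Delta+B)y.$$
The sequence $\sigma$ equals $\rho$ except at two times: $\sigma[-1]=x[0]$ and $\sigma[k_0-1]=-Ax[k_0-1]$. These two vectors have norms at most $M$ and $3M$. Since $\Gamma(y)\le8M^2$, we have $|\rho|\le3\kappa M\,\Gamma(y)^{1/2}$. Therefore
$$q*|\sigma|\le\kappa J^2+4M,\qquad\|\sigma\|_*\le3\kappa MJ+4M.$$
Apply Lemma 6 with $\varepsilon=\frac14$. If $c_1$ is small enough, it gives $\|\Delta y\|_*\le\frac12J+CM$, and so
$$\|\Delta y\|_*^2\le\tfrac12J^2+CM^2.$$

Adding $\Delta|y|^2=2\operatorname{Re}\langle y,\Delta y\rangle+|\Delta y|^2$ to (5) yields the energy identity
$$\Gamma(y)=|\Delta y|^2+2\operatorname{Re}\langle y,\sigma\rangle-(\Delta+B)|y|^2.$$
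We convolve this identity with $q$. By (7),
$$q*(\Delta+B)|y|^2=|y|^2+(\Delta\nabla q)*|y|^2,$$
whose entries are at most $CM^2$ in modulus by Proposition 1. Taking the supremum over agents and times gives
$$J^2\le\tfrac12J^2+2\kappa MJ^2+CM^2.$$
If also $c_1\le\frac18$, then $J^2\le CM^2$.

It follows that $\sup_k\|(q*\rho)[k]\|\le\kappa J^2\le C\kappa M^2$. Finally, by (7),
$$x[k_0]-A^{k_0}x[0]=(a*\rho)[k_0]=\big(q*\rho-(\Delta\nabla a)*(q*\rho)\big)[k_0].$$
Proposition 1 bounds the right side by $C\kappa M^2$. ∎

## 6 General Lie Groups

We use the matrices $X_i-I$ themselves as coordinates, so neither commutativity nor a bi-invariant metric is needed.

*Proof of Theorem 1.* The closed loop is invariant under a common left translation, so we may assume $X_1[0]=I$. Put $x_i:=X_i-I$. Then $\|x[0]\|\le\delta(0)$. Let $m\ge1$ be the bound on $\sup_k\|A^k\|$ from Proposition 1, and set
$$M:=2m\delta(0),\qquad\kappa:=318D.$$
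Choose $c$, depending only on $\gamma$, so that $\delta(0)\le c\,r_{\mathsf G}/D$ implies
$$M\le\frac{r_{\mathsf G}}{16D},\qquad\kappa M\le c_1,\qquad C_1\kappa M\le\tfrac12.$$

*Boundedness.* We show by induction that $x[k]$ is defined and $\|x[k]\|\le M$ for all $k$. This holds for $k=0$. Suppose that it holds for all $k<k_0$.

At these times, $X_i$ and $X_i^{-1}$ have spectral norms at most $\frac32$ and $2$. Since $E_{ij}-I=X_i^{-1}(x_j-x_i)$,
$$|E_{ij}-I|\le2|x_j-x_i|\le4M\le\frac{r_{\mathsf G}}{4D}.\tag{14}$$
Lemma 1 therefore applies. Multiplying its expansion on the left by $X_i$ and using (1), we obtain
$$x[k+1]=Ax[k]+\rho[k],\qquad|\rho[k]|\le\tfrac32\cdot53D\cdot4\,\Gamma(x[k])=\kappa\,\Gamma(x[k]).$$
By Proposition 2,
$$\|x[k_0]-A^{k_0}x[0]\|\le C_1\kappa M^2\le M/2.\tag{15}$$
Since $\|A^{k_0}x[0]\|\le M/2$, the induction is complete.

The rows of $A^k$ sum to $1$, so the first inequality in (15) proves assertion 2. By (14), $\delta[k]\le8m\delta(0)$. For $0\le s\le T$,
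$$E_{ij}(kT+s)=\exp(-s\Omega_i[k])\,E_{ij}[k]\exp(s\Omega_j[k]).$$
As $|s\Omega_i[k]|\le8\delta[k]\le1$ for every $i$, this gives
$$\delta(kT+s)\le C\delta[k],\tag{16}$$
and assertion 1 follows.

*Convergence.* Divide $c$ by $8m$. The preceding argument can then be restarted at any sampling instant. Let
$$\tau_l:=\max_{i,j}\sum_p|(A^l)_{ip}-(A^l)_{jp}|.$$
The restarted estimates (14) and (15) give, with $C_2$ depending only on $\gamma$,
$$\delta[k+l]\le\big(2\tau_l+C_2D\delta[k]\big)\delta[k]\qquad(k,l\ge0).\tag{17}$$
Decrease $c$ once more, so that $C_2D\delta[k]\le\frac14$ for all $k$. This choice still depends only on $\gamma$.

We saw in Section 3.2 that $\mu_0<1$. Fix $\mu\in(\mu_0,1)$. Since the graph is connected, $A^l$ differs by $o(\mu^l)$ from a matrix with identical rows. Hence $\tau_l=o(\mu^l)$. Choose $l_0\ge1$ with $2\tau_{l_0}\le\frac14$. Then (17) gives $\delta[k+l_0]\le\frac12\delta[k]$, so
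$$C_2D\delta[k]\le\tfrac14\,2^{-\lfloor k/l_0\rfloor}.$$

Now choose $l_1\ge1$ with $2\tau_{l_1}\le\frac12\mu^{l_1}$, and $k_1$ with $\frac14\,2^{-\lfloor k_1/l_0\rfloor}\le\frac12\mu^{l_1}$. By (17), $\delta[k+l_1]\le\mu^{l_1}\delta[k]$ for all $k\ge k_1$. The integers $k_1$ and $l_1$ depend only on $A$ and $\mu$. Assertion 3 now follows from assertion 1 and (16). ∎

## 7 Examples

### 7.1 The Range of Gains

Let $\mathsf G$ have positive dimension, let the graph be complete with unit weights, and let $0<K\le N/2$. Take $X_i=\exp(\theta_iH)$ with $H\in\mathfrak g\setminus\{0\}$. While the differences $\theta_i-\theta_j$ are small, both laws multiply them by $1-N/K$ at each step, as computed in [1]. Since $|1-N/K|\ge1$, synchronization is not locally asymptotically stable. Theorem 1 therefore fails for $\gamma=2$.

### 7.2 The Dependence on the Degree

Let $\mathsf G=\mathsf U(1)\cong\mathsf{SO}(2)$ and $N\ge4$. Use unit weights with
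$$\mathcal N_1=\{2,\dots,N\},\qquad\mathcal N_2=\emptyset,\qquad\mathcal N_j=\{2\}\quad(j\ge3).$$
This graph is connected, and law (2) has $D=N-1$. Put $X_1=1$ and $X_j=e^{2\pi\mathrm i/D}$ for $j\ge2$. Every product in (2) equals $1$, so this is an equilibrium for every gain, although $0<\delta\le2\pi/D$. The order $1/D$ is thus optimal for law (2). Passing to law (3) removes this obstruction.

### 7.3 Convexity and Eigenvalues Do Not Suffice

Let $N/2<K<N-2$, and delete the edge $(1,2)$ from the preceding graph. For $x=(1,1,0,\dots,0)$ we have $(Ax)_2-(Ax)_1=(N-2)/K>1$. Even the linear dynamics can therefore increase the diameter of the configuration at gains covered by Theorem 1.

Next, take the directed path with unit weights and $K=2/3$. The eigenvalues of $B$ are $0$ and $3/2$, which lie in $\mathcal D$ for $\gamma=3/2$. Nevertheless, $\|A^k\|=2^k$ for $k\le N-1$. Proposition 1 is therefore not a consequence of the eigenvalue bound alone: it also uses the entrywise bound (4), which this example violates.

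## 8 Future Research

The best dependence of $c$ and $C$ on $2-\gamma$ remains to be determined. Our argument uses time-invariance of the graph, since every averaging matrix in Section 5 must commute with $B$. Switching graphs, unsynchronized clocks and underactuated agents would require further ideas.

## Appendix

*Proof of Lemma 2.* Let $Bv=\lambda v$ with $v\neq0$ and $\lambda\ne0$, so that $v$ is not constant. Let $o$ and $r>0$ be the centre and radius of the smallest closed disc containing $v_1,\dots,v_N$, and put $u_i:=(v_i-o)/r$.

The centre lies in the convex hull of the points $v_i$ on the boundary circle, since otherwise a small translation would allow a smaller radius. Hence there is a probability vector $\alpha$, supported on $\{i:|u_i|=1\}$, with $\sum_i\alpha_iu_i=0$.

Put $\beta_{ij}:=Nb_{ij}/\gamma\in[0,1]$. The vector $Bu-\lambda u$ is constant, so
$$\lambda=\sum_i\alpha_i\bar u_i(Bu)_i=\frac\gamma N\sum_j(s_j-t_ju_j),\qquad s_j:=\sum_i\alpha_i\beta_{ij},\quad t_j:=\sum_i\alpha_i\beta_{ij}\bar u_i.$$
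Since also $t_j=-\sum_i\alpha_i(1-\beta_{ij})\bar u_i$, we have $|t_j|\le\min\{s_j,1-s_j\}$. Therefore
$$|s_j-t_ju_j-\tfrac12|\le|s_j-\tfrac12|+\min\{s_j,1-s_j\}=\tfrac12.$$
Averaging over $j$ gives $\lambda\in\mathcal D$. ∎

*Proof of Lemma 3.* By summing over coordinates, it suffices to treat $f\in\mathbb C^N$. Fix $i$, and let $\nu$ be the $i$th row of $Q$. The identity $Q(I+B)=I$ reads
$$(1+d_l)\nu_l=\mathbf 1_{\{l=i\}}+\sum_j\nu_jb_{jl}.$$
Hence $\nu_i\ge\frac13$ and $\sum_j\nu_jb_{jl}\le3\nu_l$. In particular, no edge leaves the support $S$ of $\nu$. Thus $B$ is block triangular, its principal block $B_S$ has spectrum in $\mathcal D$, and
$$\big((\zeta I-B)^{-p}f\big)\big|_S=(\zeta I-B_S)^{-p}(f|_S).$$

Regard $B_S$ as an operator on the Hilbert space $\ell^2(S,\nu)$. It is a self-adjoint diagonal operator minus $W:=(b_{jl})_{j,l\in S}$. By (4), the Hilbert–Schmidt norm of $W$ satisfies
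$$\|W\|_{\rm HS}^2=\sum_{j,l\in S}\frac{\nu_j}{\nu_l}b_{jl}^2\le\frac\gamma N\sum_{l\in S}\frac1{\nu_l}\sum_j\nu_jb_{jl}\le6.$$
In an orthonormal Schur basis, write $B_S=\Lambda+U$, with $\Lambda$ diagonal and $U$ strictly upper triangular. Then
$$2\|U\|_{\rm HS}^2\le\|B_S-B_S^*\|_{\rm HS}^2=\|W-W^*\|_{\rm HS}^2\le24.$$

The matrix $Z:=(\zeta I-\Lambda)^{-1}U$ is strictly upper triangular, and $\|Z\|_{\rm HS}^2\le12/s^2$. If $z_j$ is the Euclidean norm of its $j$th row, then $|(Zg)_j|^2\le z_j^2\sum_{l>j}|g_l|^2$ for every vector $g$. Iterating gives
$$\|Z^k\|_{\rm op}^2\le\sum_{j_1<\dots<j_k}z_{j_1}^2\cdots z_{j_k}^2\le\frac{(12/s^2)^k}{k!}.$$
Since $(\zeta I-B_S)^{-1}=\sum_{k\ge0}Z^k(\zeta I-\Lambda)^{-1}$, its operator norm on $\ell^2(S,\nu)$ is at most
$$\Phi(s):=\sum_{k\ge0}\frac{12^{k/2}}{s^{k+1}\sqrt{k!}}<\infty.$$
Using $\nu_i\ge\frac13$, we conclude that
$$\big|\big((\zeta I-B)^{-p}f\big)_i\big|^2\le3\Phi(s)^{2p}\sum_j\nu_j|f_j|^2=3\Phi(s)^{2p}\,(Q|f|^2)_i.\qquad∎$$
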